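\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\Lsf}{\mathsf{L}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\lin}{{\rm lin}}
\newcommand{\avg}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\allowdisplaybreaks

\begin{document}

\title{Hotplug Coded Caching under Linear Placement: The Exact Tradeoff for Three Active Users}
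\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hotplug caching system stores functions of $N$ files in $K$ caches of size $M$, and must later serve any $A$ of the $K$ users. It is not known whether the optimal worst-case load depends on $K$. We study this question for linear placement and arbitrary delivery.
(i) For $A=3$ we determine the optimal load for all $N$, $M$ and $K$, and find that it does not depend on $K$. For $N=4$ and $N=5$ the tradeoff is new even for the classical system with $K=3$.
(ii) For $N=4$ the tradeoff has the corner point $(15/16,3/2)$, attained by masking each user's private rows with symbols common to all users. For $N\geq5$, no linear placement beats the load of the classical uncoded scheme.
(iii) For every $A=N\geq3$ we determine the segment of the tradeoff that follows the optimal segment of G\'omez-Vilardeb\'o; it does not depend on $K$ either.
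The converse for $A=3$ is a single family of rank inequalities, proved by hand, which contains the two computer-aided bounds of Cao and Xu. The question remains open for nonlinear placement and, in general, for $A\geq4$.
\end{abstract}

\section{Introduction}
In the shared-link model of Maddah-Ali and Niesen~\cite{MAN}, caches are filled before the demands are known, and one broadcast then serves all users. Among uncoded placements the best worst-case load is that of the YMA scheme~\cite{YMA,WTP}. Coded placement can do better, as the schemes of Chen, Fan and Letaief (CFL)~\cite{CFL} and G\'omez-Vilardeb\'o (GV)~\cite{GV} show, but exact results are scarce. With three users and $\Nsf$ files, the tradeoff is known for $\Nsf=2$ and $\Nsf\geq6$~\cite{Tian,YMA2}. For $\Nsf=3$, Cao and Xu~\cite{CX} found the tradeoff of linear codes with the help of a computer; Friedman and Tootooni~\cite{FT} studied the same case by linear-algebraic methods. To our knowledge, the cases $\Nsf=4$ and $\Nsf=5$ have remained open, even for linear codes.

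Ma and Tuninetti~\cite{MT22,MT24} proposed the \emph{hotplug} model, in which an unknown set of $\Asf$ out of $\Ksf$ users takes part in the delivery. They asked whether the optimal load depends on $\Ksf$. Tuninetti~\cite{T1} proved that it does under uncoded placement, and that every row-wise scheme for $\Asf$ users extends to all $\Ksf$ at no cost through a Reed--Solomon code. In~\cite{T2} the YMA scheme, the interference elimination schemes and the point of Cao and Xu were extended as well. This gave independence of $\Ksf$ for linear codes with $\Asf=\Nsf=3$.

Extending known schemes answers the question only where those schemes are known to be optimal. Moreover, some placements cannot be extended at all (Section~\ref{sec:examples}). We therefore look for the optimal linear placement directly.

\subsection{Main Contributions}
\emph{(1) Three active users.} Under linear placement, we characterize the hotplug tradeoff for $\Asf=3$ and all $\Nsf$, $\Msf$ and $\Ksf$ (Theorem~\ref{thm:main}). It equals the classical tradeoff. Hence, with three active users, offline users can cost something only if a nonlinear placement beats all linear ones in the classical model, and the cost is then at most $5/57$ of a file (Corollary~\ref{cor:penalty}).

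\emph{(2) A converse and a scheme.} We derive a two-parameter family of bounds for three users with linear placement (Theorem~\ref{thm:conv}). The starting point is the bound of Yao and Jafar~\cite{YJ} for a single demand. The new step bounds the amount of data useful to all three users, by comparing a demand with the one in which two files are exchanged. The matching scheme for $\Nsf=4$ (Theorem~\ref{thm:scheme}) lowers the classical YMA load for all $0<\Msf<4/3$ and works for every $\Ksf$.

\emph{(3) More active users.} For $\Asf=\Nsf\geq3$ and linear placement, we extend the range on which the tradeoff is known from $\Msf\leq1/(\Nsf-1)$ to $\Msf\leq\Nsf/(\Nsf^2-\Nsf-1)$, for every $\Ksf$ (Theorem~\ref{thm:square}).

\subsection{Notation}
We write $[a:b]=\{a,\ldots,b\}$, $[b]=[1:b]$ and $F_{[j]}=(F_1,\ldots,F_j)$. The tuple of all files except $F_n$ is $F_{\neq n}$. Entropies are measured in units of one file.

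\section{Problem Setting}
\label{sec:model}
We use the $(\Asf,\Ksf,\Nsf)$ model of~\cite{MT22,T1}. The files $F_1,\ldots,F_\Nsf$ are independent and uniform on $\FF_\qsf^\Bsf$. Each user $k\in[\Ksf]$ holds a function $Z_k$ of the files, with $H(Z_k)\leq\Msf$. Then $\Asf$ users become active, and active user $k$ asks for $F_{d_k}$. Everyone learns the active set and the demands. The server broadcasts a function $X$ of the files, with $H(X)\leq\Rsf$, such that $H(F_{d_k}|X,Z_k)=0$ for each active $k$.

Let $\Rsf^\star_{(\Asf,\Ksf,\Nsf)}(\Msf)$ be the infimum, over $\qsf$, $\Bsf$ and the placement, of the loads $\Rsf$ that suffice for all active sets and all demands. The classical model is the case $\Ksf=\Asf$.

\paragraph*{Linear placement} A placement is linear if every $Z_k$ is an $\FF_\qsf$-linear function of the library. The encoder and the decoders remain arbitrary. The corresponding infimum is $\Rsf^\star_{\lin(\Asf,\Ksf,\Nsf)}(\Msf)$. It is convex in $\Msf$ along any family of schemes over a common field, by memory sharing. Fixing the active set turns a hotplug scheme into a classical one, so every classical converse holds for all $\Ksf\geq\Asf$.

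\section{Known Results}
\label{sec:prior}

\subsection{Converse bounds for arbitrary placement}
For three users and $\Nsf\geq2$, by~\cite[Theorem~2 and Remark~6]{YMA2} the load is at least the lower convex envelope of $(0,\min(3,\Nsf))$ and
\begin{align}
\Big(\frac{\Nsf-\ell+1}{s},\ \frac{s-1}{2}+\frac{\ell(\ell-1)}{2s}\Big),
\label{eq:envelope}
\end{align}
where $1\leq\ell\leq s\leq\min(3,\Nsf)$. By~\cite[Theorem~4 with $n=2$]{YMA2},
\begin{align}
\Rsf\geq\tfrac53-2\Msf/\Nsf.
\label{eq:mid}
\end{align}
For $\Asf=\Nsf$, the line segments that join $(0,\Nsf)$, the CFL point $(\frac1\Nsf,\Nsf-1)$ and the GV point
\begin{align}
\Big(\frac1{\Nsf-1},\ \Nsf-1-\frac1\Nsf\Big)
\label{eq:GV}
\end{align}
are optimal~\cite{CFL,GV}.

\subsection{Reed--Solomon embedding}
For $\qsf\geq\Ksf$, fix distinct $\alpha_1,\ldots,\alpha_\Ksf\in\FF_\qsf$ and let
\begin{align}
\gv_k=[1,\alpha_k,\ldots,\alpha_k^{\Asf-1}].
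\label{eq:g}
\end{align}
Any $\Asf$ of these vectors form a basis. Suppose that in a classical scheme each file is a matrix with $\Asf$ rows, and each cache is a function of one row of every file. Giving user $k$ the rows $\gv_kF_n$ then yields a hotplug scheme with the same $(\Msf,\Rsf)$, over any large enough extension field~\cite[Theorem~2]{T1}. In this way, linear placements attain, for every $\Ksf$, the point~\eqref{eq:GV} for $\Asf=\Nsf$, the CFL point $(\frac1\Asf,\Nsf-\frac\Nsf\Asf)$ for $\Nsf\leq\Asf$, and the YMA point $(\frac\Nsf3,1)$ for $\Asf=3$. The YMA point $(\frac{2\Nsf}3,\frac13)$ for $\Asf=3$ is also attained for every $\Ksf$~\cite{MT24}.

\subsection{Linear codes for three users}
For $\Nsf=3$, Cao and Xu~\cite{CX} proved that linear codes satisfy $10\Msf+6\Rsf\geq15$ and $5\Msf+4\Rsf\geq9$, and they attained $(\frac35,\frac32)$. Yao and Jafar~\cite{YJ} found the least broadcast cost for three users with given linear side information and given linear demands. Their result evaluates a fixed placement; it does not optimize over placements.

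\section{Main Results}
\label{sec:main}
Each theorem is followed by an outline of its proof. Complete proofs are in the Appendix.

\subsection{The tradeoff for three active users}
\begin{thm}[Three active users, linear placement]
\label{thm:main}
For all $\Ksf\geq3$ and $\Nsf\geq2$, the function $\Rsf^\star_{\lin(3,\Ksf,\Nsf)}$ is piecewise linear, with corner points
\begin{align*}
\Nsf=2:&\quad (0,2),\ (\tfrac13,\tfrac43);\\
\Nsf=3:&\quad (0,3),\ (\tfrac13,2),\ (\tfrac12,\tfrac53),\ (\tfrac35,\tfrac32),\ (1,1);\\
\Nsf=4:&\quad (0,3),\ (\tfrac{15}{16},\tfrac32),\ (\tfrac43,1);\\
\Nsf\geq5:&\quad (0,3),\ (\tfrac\Nsf3,1);
\end{align*}
followed in each case by $(\frac{2\Nsf}3,\frac13)$ and $(\Nsf,0)$. In particular, it does not depend on $\Ksf$.
\end{thm}
{\it Proof Sketch:}
Theorem~\ref{thm:conv} supplies the bounds that are missing from Section~\ref{sec:prior}, and Theorem~\ref{thm:scheme} supplies the missing corner points.
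\hfill$\square$

The cases $\Nsf=4$ and $\Nsf=5$ are new. For $\Nsf=3$, the tradeoff is that of~\cite{CX,T2}.

\begin{cor}[Penalty under arbitrary placement]
\label{cor:penalty}
For all $\Ksf\geq3$, $\Nsf\geq2$ and $\Msf\in[0,\Nsf]$,
\begin{align*}
0&\leq\Rsf^\star_{(3,\Ksf,\Nsf)}(\Msf)-\Rsf^\star_{(3,3,\Nsf)}(\Msf)\\
&\leq\Rsf^\star_{\lin(3,3,\Nsf)}(\Msf)-\Rsf^\star_{(3,3,\Nsf)}(\Msf)\leq\tfrac5{57}.
\end{align*}
Both differences vanish unless $\Nsf\in\{3,4,5\}$ and $\Msf<\Nsf/3$.
\end{cor}

\subsection{Converse for linear placement}
Fix the active users. A \emph{labelling} is an ordering of these users together with an ordering of the files, and $\avg{\cdot}$ denotes the average over all labellings. For three users and $j\in[0:\Nsf-1]$, let
\begin{align*}
x_j&=\avg{I(F_{j+1};Z_1|F_{[j]})},\\
y_j&=\avg{I(F_{j+1};Z_1,Z_2|F_{[j]})},\\
z_j&=\avg{I(F_{j+1};Z_1,Z_2,Z_3|F_{[j]})},
\end{align*}
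and $h=\sum_{j\geq2}x_j$. Since the files are independent, these sequences are non-decreasing in $j$ and lie in $[0,1]$. By the chain rule, $x_0+x_1+h\leq\Msf$.

\begin{thm}[Three-user converse]
\label{thm:conv}
Let $\Asf=3$ and $\Nsf\geq3$, and let $\lambda,\mu\geq0$ satisfy $\lambda+4\mu\leq\frac12$. Every scheme with linear placement satisfies
\begin{align}
3-\Rsf\leq{}&(1+\lambda+2\mu)\,x_0+(2-2\lambda-6\mu)\,x_1\nonumber\\
&+\Big(\frac32-3\mu+\frac{\lambda+\mu}{\Nsf-2}\Big)h\nonumber\\
&+\Big(2-\frac\Nsf2+(\Nsf-1)\mu\Big)z_2.
\label{eq:family}
\end{align}
In particular,
\begin{align}
\Nsf=3:&\quad 10\Msf+6\Rsf\geq15,\quad 5\Msf+4\Rsf\geq9;\label{eq:N3}\\
\Nsf=4:&\quad 8\Msf+5\Rsf\geq15,\quad 24\Msf+19\Rsf\geq51;\label{eq:N4}\\
\Nsf=5:&\quad 6\Msf+5\Rsf\geq15.\label{eq:N5}
\end{align}
\end{thm}
{\it Proof Sketch:}
Serving the users one after another gives $\Rsf\geq3-x_0-y_1-z_2$. For linear caches one can add a term $\delta/2$. Here $\delta$ measures the part of the first user's file that can be paired with the second user's demand, and also with the third user's, but not with both in one transmission. A placement can make $\delta$ small by separating the two pairings, or by creating symbols useful to all three users. Such symbols either force the caches to overlap, or use up the room needed to separate the pairings, or contribute to $\delta$ for another demand. Lemma~\ref{lem:delta} quantifies these three costs.
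\hfill$\square$

\subsection{Masked differences}
\begin{thm}[Masked-difference scheme]
\label{thm:scheme}
For $\Asf=3$, all $\Ksf\geq3$ and all $\Nsf\geq3$, a linear scheme attains
\begin{align*}
(\Msf,\Rsf)=\Big(\frac{(\Nsf-1)(2\Nsf-3)}{6\Nsf-8},\ \frac32\Big),
\end{align*}
with $\Bsf=6\Nsf-8$, over any field with $\qsf\geq\Ksf$ and $\qsf>(2\Nsf-3)\binom\Nsf3$.
\end{thm}
{\it Proof Sketch:}
Each file consists of three rows and one extra symbol. As in the scheme of Amiri and G\"und\"uz~\cite{AG}, a user caches the differences of its rows of the files; the rows are encoded with~\eqref{eq:g} as in~\cite{T1}. Every row is first masked with the extra symbols of all files, which costs no memory. For distinct demands, each pair of users is served with $\Bsf/2$ symbols that are useful to both. The masks make the two halves received by a user independent.
\hfill$\square$

For $\Nsf=3$ this is the point of~\cite{CX,T2}, and for $\Nsf=4$ it is $(\frac{15}{16},\frac32)$.

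\subsection{More than three active users}
\begin{thm}[The segment after the GV point]
\label{thm:square}
Let $\Ksf\geq\Asf=\Nsf\geq3$. For all $\Msf$,
\begin{align}
\Rsf^\star_{\lin(\Nsf,\Ksf,\Nsf)}(\Msf)\geq\Nsf-\frac1{\Nsf-1}-\frac{\Nsf^2-\Nsf-1}{\Nsf}\,\Msf,
\label{eq:square}
\end{align}
with equality for $\frac1{\Nsf-1}\leq\Msf\leq\frac{\Nsf}{\Nsf^2-\Nsf-1}$.
\end{thm}
{\it Proof Sketch:}
For each file, consider the cached combinations that do not involve it. The converse shows that these $\Nsf$ subspaces of a cache are independent, up to terms that are paid for in load. The line passes through the GV point~\eqref{eq:GV}. Its other end is attained by adding one common symbol to each file, as in Theorem~\ref{thm:scheme}.
\hfill$\square$

\section{Examples}
\label{sec:examples}

\paragraph{Case $\Asf=3$ and $\Nsf=4$}
In Theorem~\ref{thm:scheme}, a file has three rows of $5$ symbols and one extra symbol. A cache holds $15$ symbols, and the server sends at most $24$. At $\Msf=\frac{15}{16}$ the load is thus $1.5$ for every $\Ksf$, and no linear placement does better. By comparison, the best uncoded placement gives $\frac{51}{32}\approx1.594$ for $\Ksf=3$ and about $1.80$ as $\Ksf\to\infty$~\cite{T1}. The bound~\eqref{eq:envelope} for arbitrary placement is $\frac{23}{16}\approx1.438$.

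\paragraph{A placement that cannot be extended}
Let $\Asf=\Nsf=3$ and $\Bsf=1$, and consider only demands for three distinct files. Index users and files by $\mathbb{Z}_3$. Let $\omega\in\FF_\qsf$ have order three, and let $Z_k=\sum_n\omega^{kn}F_n$. Every such demand has the form $d_k=sk+t$ with $s=\pm1$. The symbol $V=\sum_n\omega^{-s(n^2+tn)}F_n$ spans the same plane together with $Z_k$ as it does with $F_{d_k}$, for each $k$. So it serves all three users, and $(\Msf,\Rsf)=(1,1)$.

No fourth cache $Z'$ of size one, linear or not, can be added at this load. Let the new user replace user $2$. Since $H(F_{d_k}|Z_k)=1\geq H(X)$, the transmission is a function of $(Z_k,F_{d_k})$ for both $k=0$ and $k=1$. It is therefore a function of $V$, which spans the intersection of these planes. As $H(F_{d_2}|V)=1\geq H(Z')$, the cache $Z'$ is a function of $(V,F_{d_2})$, that is, of $(Z_2,F_{d_2})$. Varying $d_2$ shows that $Z'$ is a function of $Z_2$. In the same way it is a function of $Z_1$, so it is constant, a contradiction.

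This is not a load penalty, because the embedded YMA scheme also attains $(1,1)$. It shows that independence of $\Ksf$ cannot be proved by adding users to an arbitrary placement while preserving its load for each demand.

\section{Conclusions}
With three active users and linear placement, the hotplug tradeoff is now known for every library size, and offline users do not increase the load. For $\Asf=\Nsf$, the same holds on one more segment of the small-memory regime. We have not answered the question of~\cite{MT22} in general. For $\Asf=3$, what remains is nonlinear placement with $\Nsf\in\{3,4,5\}$ and $\Msf<\Nsf/3$. For $\Asf\geq4$, the question is still open even for linear placement.

\appendix[Proofs]

We identify a linear function of the library with the space of linear forms that it determines. Thus $F_n$ and $Z_k$ are subspaces of $F_1\oplus\cdots\oplus F_\Nsf$. Let $|S|=\dim S/\Bsf=H(S)$. The pair $(S,T)$ is equivalent to $S+T$, and
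\begin{align*}
I(S;T|W)=|(S+W)\cap(T+W)|-|W|.
\end{align*}
If $W$ is a sum of files other than $F_n$, then $I(F_n;T|W)=|F_n\cap(T+W)|$. In both converse proofs, for each labelling, user $k$ requests file $k$ and $X$ is the corresponding transmission. Each inequality is obtained for every labelling and then averaged.

\subsection{Proof of Theorem~\ref{thm:conv}}
Let $U_k=Z_k+F_k$ and $Y=U_1\cap U_2\cap U_3$. For $j\in\{2,3\}$, define the following subspaces of $F_1$:
\begin{align*}
T_j&=F_1\cap(Z_1+F_j), & P&=F_1\cap(Z_1+F_2+F_3),\\
S_j&=F_1\cap(Z_1+U_j), & \Theta&=F_1\cap(Z_1+Y).
\end{align*}
Then $T_j\subseteq S_j\cap P$ and $\Theta\subseteq S_2\cap S_3$. The average sizes of $F_1\cap Z_1$, $T_j$, $P$ and $S_j$ are $x_0$, $x_1$, $x_2$ and $y_1$. Set
\begin{align*}
\tau&=\avg{|\Theta|}, & \delta&=\avg{|S_2\cap S_3|}-\tau\geq0,\\
J&=\avg{I(Z_1;Z_2|F_2)}, & D&=\avg{I(Z_2;Z_3|Z_1,F_2,F_3)}.
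\end{align*}

The first lemma is the second bound of~\cite[Theorem~1]{YJ}, averaged over labellings. We include a short proof.

\begin{lem}
\label{lem:YJ}
$\Rsf\geq3-x_0-y_1-z_2+\delta/2$.
\end{lem}
\begin{proof}
For a subspace $S$, let $\chi(S)=I(X;S)$. This function is non-negative, non-decreasing and at most $\Rsf$. Since $S\cap T$ is a function of $S$ and also of $T$, we have $H(X,S)+H(X,T)\geq H(X,S+T)+H(X,S\cap T)$. Dimension is modular, so
\begin{align}
\chi(S+T)+\chi(S\cap T)\geq\chi(S)+\chi(T).
\label{eq:super}
\end{align}
If $Z_k\subseteq S$, decoding gives $H(X,S+F_k)=H(X,S)$, hence
\begin{align}
\chi(S+F_k)=\chi(S)+1-|F_k\cap S|.
\label{eq:dec}
\end{align}
Let $U_{1j}=U_1\cap U_j$. By the modular law, $Z_1+U_{1j}=Z_1+S_j$. Thus $Z_1+U_{12}+U_{13}$ meets $F_1$ in $S_2+S_3$. Apply~\eqref{eq:dec} to this subspace, followed by~\eqref{eq:super}, and apply~\eqref{eq:dec} to $Z_1+Y$:
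\begin{align*}
\chi(U_1)&\geq\chi(U_{12})+\chi(U_{13})-\chi(Y)+1-|S_2+S_3|,\\
\chi(U_1)&\geq\chi(Y)+1-|\Theta|.
\end{align*}
By~\eqref{eq:super}, $\chi(U_1+U_j)\geq\chi(U_1)+\chi(U_j)-\chi(U_{1j})$ for $j=2,3$. Adding these four inequalities gives
\begin{align*}
\sum_{j=2}^3\chi(U_1+U_j)\geq\sum_{j=2}^3\chi(U_j)+2-|S_2+S_3|-|\Theta|.
\end{align*}
By~\eqref{eq:dec}, $\avg{\chi(U_j)}\geq1-x_0$. By~\eqref{eq:dec} for $S=U_1+U_2+Z_3$, we have $\Rsf\geq\avg{\chi(U_1+U_2)}+1-z_2$, and likewise with users and files $2,3$ exchanged. Finally, $\avg{|S_2+S_3|}+\tau=2y_1-\delta$.
\end{proof}

\begin{lem}
\label{lem:delta}
The following two bounds hold:
\begin{align}
\delta&\geq2x_1-x_2-x_0-2J,\label{eq:da}\\
4\delta&\geq2y_1-z_2+2x_1-x_2-2x_0-6J-D.\label{eq:db}
\end{align}
\end{lem}
\begin{proof}
We use two facts. First, if $E\subseteq S_2\cap S_3$, then $E/(E\cap\Theta)$ embeds in $(S_2\cap S_3)/\Theta$, so
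\begin{align}
\delta\geq\avg{|E|-|E\cap\Theta|}.
\label{eq:F1}
\end{align}
Second, for $j\in\{2,3\}$ the quotient
\begin{align*}
Q_j=\big((Z_1+F_j)\cap U_j\big)/F_j
\end{align*}
has size $I(Z_1;Z_j|F_j)$, whose average is $J$.

\emph{Proof of~\eqref{eq:da}.} Take $E=T_2\cap T_3$. Since $T_2+T_3\subseteq P$, we have $\avg{|E|}\geq2x_1-x_2$. An element of $E\cap\Theta$ is congruent modulo $Z_1$ to an element of $Y$, which must then lie in
\begin{align*}
Y'=Y\cap(Z_1+F_2)\cap(Z_1+F_3).
\end{align*}
Hence $|E\cap\Theta|\leq|F_1\cap Z_1|+|Y'|$. The natural map $Y'\to Q_2\oplus Q_3$ is injective because $F_2\cap F_3=0$. So $\avg{|E\cap\Theta|}\leq x_0+2J$, and~\eqref{eq:F1} gives~\eqref{eq:da}.

\emph{Proof of~\eqref{eq:db}.} Let $\theta=\avg{|\Theta\cap T_2|}=\avg{|\Theta\cap T_3|}$. We bound $\delta$ in three ways.

\smallskip\noindent\emph{(i) Room in the file.}
The sum $S_2+S_3$ lies in $F_1\cap(Z_1+U_2+U_3)$, whose average size is $z_2$. Thus
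\begin{align}
\delta\geq2y_1-z_2-\tau.
\label{eq:i}
\end{align}

\smallskip\noindent\emph{(ii) Room in $P$.}
Let $W=Z_1+F_2+F_3$ and $\Theta_0=\Theta\cap P=\Theta\cap W$. Since $\Theta\subseteq(W+Z_2)\cap(W+Z_3)$, we have $|\Theta|-|\Theta_0|\leq I(Z_2;Z_3|W)$. Hence $\avg{|\Theta_0|}\geq\tau-D$.

Take $E=P\cap S_2\cap S_3$, so that $E\cap\Theta=\Theta_0$. The subspace $T_j+\Theta_0$ lies in $P\cap S_j$ and has size $|T_j|+|\Theta_0|-|\Theta\cap T_j|$. Intersecting these two subspaces inside $P$ gives $\avg{|E|}\geq2x_1+2\avg{|\Theta_0|}-2\theta-x_2$. By~\eqref{eq:F1},
\begin{align}
\delta\geq2x_1-x_2+\tau-D-2\theta.
\label{eq:ii}
\end{align}

\smallskip\noindent\emph{(iii) Exchanging two files.}
As in the proof of~\eqref{eq:da}, $\Theta\cap T_2\subseteq Z_1+Y_2$, where $Y_2=Y\cap(Z_1+F_2)$. The natural map $Y_2\to Q_2$ has kernel
\begin{align*}
Y\cap F_2=F_2\cap(Z_1+F_1)\cap(Z_3+F_3).
\end{align*}
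With $\eta=\avg{|Y\cap F_2|}$, this gives $\theta\leq x_0+J+\eta$. Now take
\begin{align*}
E=F_1\cap(Z_1+F_2)\cap(Z_3+F_3).
\end{align*}
This is the space $Y\cap F_2$ of the labelling in which files $1$ and $2$ are exchanged and the users are not. Hence $\avg{|E|}=\eta$. Moreover $E\subseteq T_2\subseteq S_2$ and $E\subseteq F_1\cap U_3\subseteq S_3$.

Consider the space of pairs $(f,v)\in E\times Y$ with $v-f\in Z_1$. Its first components make up $E\cap\Theta$. For such a pair, $v\in(Z_1+F_2)\cap U_2$ and $v-f\in Z_1\cap U_3$. So
\begin{align*}
(f,v)\mapsto(v\bmod F_2,\ (v-f)\bmod F_3)
\end{align*}
maps into $Q_2\oplus Q_3$. On its kernel, $f\in F_1\cap(F_2+F_3)=0$. Therefore $\avg{|E\cap\Theta|}\leq2J$, and~\eqref{eq:F1} gives
\begin{align}
\delta\geq\eta-2J\geq\theta-x_0-3J.
\label{eq:iii}
\end{align}

\smallskip\noindent\emph{Summing.} Add~\eqref{eq:i}, \eqref{eq:ii} and twice~\eqref{eq:iii}. The terms $\tau$ and $\theta$ cancel, leaving~\eqref{eq:db}.
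\end{proof}

We now prove~\eqref{eq:family}. By the chain rule and averaging,
\begin{align*}
J=\sum_{j\geq1}(2x_j-y_j),\qquad D=\sum_{j\geq2}(2y_j-x_j-z_j).
\end{align*}
Form $J+D/2$ and use $z_j\geq z_2$ for $j\geq2$:
\begin{align}
y_1\leq2x_1+\tfrac32h-\tfrac{\Nsf-2}2z_2-J-\tfrac12D.
\label{eq:y1}
\end{align}
Since $\delta\geq0$, we have $\delta/2\geq\lambda\delta+4\mu\delta$. Lemmas~\ref{lem:YJ} and~\ref{lem:delta} give
\begin{align*}
3-\Rsf\leq{}&(1+\lambda+2\mu)x_0+(\lambda+\mu)(x_2-2x_1)\\
&+(1-2\mu)y_1+(1+\mu)z_2+(2\lambda+6\mu)J+\mu D.
\end{align*}
Substitute~\eqref{eq:y1}. The coefficients of $J$ and $D$ become $2\lambda+8\mu-1\leq0$ and $2\mu-\frac12\leq0$, so these terms can be dropped. With $x_2\leq h/(\Nsf-2)$, we obtain~\eqref{eq:family}.

The five choices we need, and the resulting coefficients in~\eqref{eq:family}, are as follows.
\begin{center}
\begin{tabular}{c|c|cccc}
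$\Nsf$ & $(\lambda,\mu)$ & $x_0$ & $x_1$ & $h$ & $z_2$\\\hline
$3$ & $(1/6,\,0)$ & $7/6$ & $5/3$ & $5/3$ & $1/2$\\
$3$ & $(0,\,1/8)$ & $5/4$ & $5/4$ & $5/4$ & $3/4$\\
$4$ & $(1/5,\,0)$ & $6/5$ & $8/5$ & $8/5$ & $0$\\
$4$ & $(1/19,\,2/19)$ & $24/19$ & $24/19$ & $24/19$ & $6/19$\\
$5$ & $(0,\,1/8)$ & $5/4$ & $5/4$ & $7/6$ & $0$
\end{tabular}
\end{center}
With $x_0+x_1+h\leq\Msf$ and $z_2\leq1$, the first four rows give~\eqref{eq:N3} and~\eqref{eq:N4}. For $\Nsf=5$, monotonicity gives $x_0+x_1\leq\frac25\Msf$. The last row then yields $3-\Rsf\leq\frac76\Msf+\frac1{12}\cdot\frac25\Msf=\frac65\Msf$, which is~\eqref{eq:N5}.

\subsection{Proof of Theorem~\ref{thm:scheme}}
Let $\Lsf=2\Nsf-3$. File $n$ consists of a matrix $W_n\in\FF_\qsf^{3\times\Lsf}$ and a symbol $\gamma_n$, so $\Bsf=3\Lsf+1=6\Nsf-8$.

\emph{Masks.} Choose row vectors $\hv_{n,m}\in\FF_\qsf^\Lsf$ for $n,m\in[\Nsf]$, and write $\hv^{ij}_m=\hv_{i,m}-\hv_{j,m}$. We require that, for all distinct files $i,j,l$, the $\Lsf$ vectors
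\begin{align}
\hv^{jl}_i,\quad\hv^{il}_j,\quad\hv^{ij}_l,\quad\text{and}\quad\hv^{ij}_m,\ \hv^{il}_m\ \ (m\notin\{i,j,l\})
\label{eq:masks}
\end{align}
be linearly independent. Their span does not depend on the order of $i,j,l$. For one triple, the vectors in~\eqref{eq:masks} can be prescribed freely, so their determinant is a nonzero polynomial of degree $\Lsf$ in the mask entries. The product of the $\binom\Nsf3$ determinants has degree less than $\qsf$. It is therefore nonzero for some choice of masks.

\emph{Placement.} Let $\pv_{n,k}=\gv_kW_n$ and
\begin{align*}
\wv_{n,k}=\pv_{n,k}+\sum_{m\in[\Nsf]}\gamma_m\hv_{n,m}.
\end{align*}
User $k$ caches $\wv_{n,k}-\wv_{1,k}$ for $n\in[2:\Nsf]$, which is $(\Nsf-1)\Lsf$ symbols. It can compute $\wv_{i,k}-\wv_{j,k}$ for all $i,j$. Name the active users $1,2,3$. Since $\gv_1,\gv_2,\gv_3$ form a basis, $(\pv_{n,1},\pv_{n,2},\pv_{n,3},\gamma_n)$ is an invertible function of file $n$.

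\emph{Three distinct demands.} Rename the files so that user $k$ requests file $k$. For distinct users $i,j$, let $\Vc_{ij}$ be the space of pairs of column vectors $(\av,\bv)\in\FF_\qsf^\Lsf\times\FF_\qsf^\Lsf$ such that
\begin{align*}
\hv^{ij}_m(\av+\bv)=0\quad\text{for all }m\notin\{i,j\}.
\end{align*}
These $\Nsf-2$ conditions are independent by~\eqref{eq:masks}, so $\dim\Vc_{ij}=3\Nsf-4=\Bsf/2$. For $(\av,\bv)\in\Vc_{ij}$, users $i$ and $j$ know, respectively,
\begin{align*}
c_i=(\wv_{i,i}-\wv_{j,i})\av,\qquad c_j=(\wv_{j,j}-\wv_{i,j})\bv.
\end{align*}
The masks from files other than $i,j$ cancel in the difference, and $c_i-c_j=f_i-f_j$, where
\begin{align*}
f_i&=\pv_{i,i}\av+\pv_{i,j}\bv+\gamma_i\hv^{ij}_i(\av+\bv),\\
f_j&=\pv_{j,i}\av+\pv_{j,j}\bv+\gamma_j\hv^{ji}_j(\av+\bv).
\end{align*}
For each of the three unordered pairs of users, the server sends $f_i-c_i=f_j-c_j$ for $(\av,\bv)$ in a basis of $\Vc_{ij}$. This is $3\Bsf/2$ symbols in total. User $i$ learns $f_i$, and user $j$ learns $f_j$.

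User $1$ thus obtains $\Bsf/2$ independent forms in its file from $\Vc_{12}$, and as many from $\Vc_{13}$. Suppose that the form of $(\av,\bv)\in\Vc_{12}$ equals that of $(\av',\bv')\in\Vc_{13}$. Comparing the coefficients of the three rows gives $\bv=\bv'=0$ and $\av=\av'$. Comparing those of $\gamma_1$ gives $\hv^{12}_1\av=\hv^{13}_1\av$, that is, $\hv^{23}_1\av=0$. Together with the conditions that define $\Vc_{12}$ and $\Vc_{13}$, this says that $\av$ is annihilated by all vectors in~\eqref{eq:masks}. Hence $\av=0$. User $1$ therefore has $\Bsf$ independent forms and decodes. The construction is symmetric in the three users.

\emph{Fewer distinct demands.} Suppose that users $1,2$ request file $i$ and user $3$ requests file $j\neq i$. The server sends $\gamma_1,\ldots,\gamma_\Nsf$ and
\begin{align*}
\pv_{j,1},\quad\pv_{j,2},\quad\pv_{i,3},\quad\pv_{i,1}+\pv_{i,2}.
\end{align*}
This is $\Nsf+4\Lsf=3\Bsf/2$ symbols. Each user $k$ removes the masks and obtains $\pv_{i,k}-\pv_{j,k}$, hence its own row of its file. The other two rows follow from the transmission. If all demands coincide, the server sends the requested file.

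\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Achievability.} Work over a large extension of a field over which the CFL and GV schemes are defined. The end points are trivial. Theorem~\ref{thm:scheme} gives $(\frac35,\frac32)$ and $(\frac{15}{16},\frac32)$, and Section~\ref{sec:prior} gives the remaining corner points. For completeness, $(\frac{2\Nsf}3,\frac13)$ is obtained as follows. View each file as a vector in $\FF_\qsf^3$, and let user $k$ cache it modulo $\gv_k$. Expand $F_n=\sum_kf_{n,k}\gv_k$ over the active users. User $k$ knows $f_{n,k'}$ for all $n$ and all $k'\neq k$, so the single symbol $\sum_kf_{d_k,k}$ suffices. Memory sharing preserves linearity and gives the segments.

\emph{Converse.} The last segment is $\Rsf\geq1-\Msf/\Nsf$, which follows from~\eqref{eq:envelope}. The one before it is~\eqref{eq:mid}. From~\eqref{eq:envelope} we also obtain $\Rsf\geq2-2\Msf$ for $\Nsf=2$, $\Rsf\geq\max(3-3\Msf,\frac83-2\Msf)$ for $\Nsf=3$, and $\Rsf\geq3-6\Msf/\Nsf$ for $\Nsf\geq6$. The remaining five segments lie on the lines~\eqref{eq:N3}--\eqref{eq:N5}.

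\subsection{Proof of Corollary~\ref{cor:penalty}}
The first two inequalities hold because
\begin{align*}
\Rsf^\star_{(3,3,\Nsf)}\leq\Rsf^\star_{(3,\Ksf,\Nsf)}\leq\Rsf^\star_{\lin(3,\Ksf,\Nsf)}=\Rsf^\star_{\lin(3,3,\Nsf)}.
\end{align*}
For $\Nsf=2$, for $\Nsf\geq6$, and for $\Msf\geq\Nsf/3$, the converse of Theorem~\ref{thm:main} used only bounds valid for every placement. Let $\Nsf\in\{3,4,5\}$. On $[0,\Nsf/3]$, the corner points of the envelope~\eqref{eq:envelope} are $(0,3)$, $(\frac{\Nsf-1}3,\frac43)$ and $(\frac\Nsf3,1)$, together with $(\frac13,2)$ if $\Nsf=3$. The convex function in Theorem~\ref{thm:main} passes through all of them except $(\frac{\Nsf-1}3,\frac43)$. Its distance from the envelope is therefore largest there, and equals $\frac1{12}$, $\frac5{57}$ and $\frac1{15}$ for $\Nsf=3,4,5$, respectively.

\subsection{Proof of Theorem~\ref{thm:square}}
\emph{Converse.} Define
\begin{align*}
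m&=\avg{H(Z_1)}\leq\Msf, & u&=\avg{H(F_1|X)},\\
a_1&=\avg{I(Z_1;X)}, & a_2&=\avg{H(Z_1|X,F_1)},\\
e&=\avg{I(F_1;F_{\neq1}|X)}, & e'&=\avg{I(F_1;F_3,\ldots,F_\Nsf|X)},
\end{align*}
and $w=\avg{|Z_1\cap F_{\neq1}|}$. By decoding, $a:=a_1+a_2=m-u$. The chain rule gives
\begin{align}
\Nsf-\Rsf\leq\avg{H(F_{[\Nsf]}|X)}\leq\Nsf u-e-e'.
\label{eq:s1}
\end{align}
For $j\geq2$, decoding at user $j$ gives
\begin{align*}
\avg{H(Z_j|Z_{[j-1]},F_{\neq j})}&\geq\avg{H(F_j|X,Z_{[j-1]},F_{\neq j})}\\
&\geq u-e-(j-1)a.
\end{align*}
Also $\avg{H(Z_1|F_{\neq1})}=m-w$. After averaging, the $\Nsf$ left-hand sides add up to $\avg{H(Z_{[\Nsf]}|F_{\neq1})}\leq1$. Hence
\begin{align}
1\geq m-w+(\Nsf-1)(u-e)-\tbinom\Nsf2a.
\label{eq:s2}
\end{align}

It remains to bound $w$, and this is where linearity is needed. Fix $j\geq2$. Let $\Lambda_i=Z_j\cap F_{\neq i}$ and $\Lambda=\sum_{i<j}\Lambda_i$, and let $\pi$ be the projection onto $F_j$. Since $\Lambda\subseteq Z_j$, we have $|\pi\Lambda|=|\Lambda|-|\Lambda\cap\Lambda_j|$ and
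\begin{align*}
|\Lambda|-I(Z_j;X)\leq H(\Lambda|X)\leq|\pi\Lambda|+\sum_{i<j}H(\Lambda_i|X,\pi\Lambda_i).
\end{align*}
Let $G$ be the sum of the files other than $F_i$ and $F_j$. Then $\Lambda_i\subseteq\pi\Lambda_i+G$ and $\pi\Lambda_i\subseteq F_j$, so
\begin{align*}
H(\Lambda_i|X,\pi\Lambda_i)&=H(\Lambda_i|X,F_j)+I(\Lambda_i;F_j|X,\pi\Lambda_i)\\
&\leq H(Z_j|X,F_j)+I(G;F_j|X).
\end{align*}
Thus $\avg{|\Lambda\cap\Lambda_j|}\leq a_1+(j-1)(a_2+e')\leq(j-1)(a+e')$. This average is the same for every user. Adding the $\Nsf$ subspaces $\Lambda_i$ of one cache one at a time, we get
\begin{align}
m\geq\Nsf w-\tbinom\Nsf2(a+e').
\label{eq:s3}
\end{align}
Eliminate $e$ and $w$ from~\eqref{eq:s2} by~\eqref{eq:s1} and~\eqref{eq:s3}, put $u=m-a$, and divide by $\Nsf-1$:
\begin{align*}
\Rsf\geq\Nsf-\frac1{\Nsf-1}-\Big(\Nsf-1-\frac1\Nsf\Big)m+\frac{\Nsf-3}2a+\frac{e'}2.
\end{align*}
The last two terms are non-negative, which proves~\eqref{eq:square}.

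\emph{Placement.} The GV point~\eqref{eq:GV} lies on the line~\eqref{eq:square}, so it suffices to attain the other end of the segment. Take any field with $\qsf\geq\Ksf$, and consider $\Nsf\times\Nsf$ matrices with zero diagonal. Let $\Pc_n$ consist of those whose $n$-th row is zero. Let $\sigma_n$ be the sum of the $n$-th column, and let $\Pc_n^0=\Pc_n\cap\ker\sigma_n$, which has dimension $\Nsf(\Nsf-2)$. Fix $C_n\in\Pc_n$ with $\sigma_n(C_n)=1$.

File $n$ consists of $W_{n,1},\ldots,W_{n,\Nsf}\in\Pc_n^0$ and a symbol $\gamma_n$. Hence $\Bsf=\Nsf^2(\Nsf-2)+1=(\Nsf-1)(\Nsf^2-\Nsf-1)$. With $g_{k,j}$ the entries of $\gv_k$, user $k$ caches
\begin{align*}
Z_k=\sum_{n\in[\Nsf]}P_{n,k},\qquad P_{n,k}=\gamma_nC_n+\sum_{j\in[\Nsf]}g_{k,j}W_{n,j}.
\end{align*}
This is $\Nsf(\Nsf-1)$ symbols, so $\Msf=\Nsf/(\Nsf^2-\Nsf-1)$. Name the active users $1,\ldots,\Nsf$. The values of file $n$ correspond bijectively to the tuples $(P_{n,k})_{k\in[\Nsf]}$ of matrices in $\Pc_n$ that share the same value of $\sigma_n$.

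\emph{Delivery.} Suppose $\Uc$ is a subspace of library values on which $Z_k=0$ implies $F_{d_k}=0$, for each active $k$. Then sending the library modulo $\Uc$ lets every user decode. We construct such a subspace of dimension $\Nsf^2(\Nsf-2)+\Nsf(\Nsf-1)$. This gives $\Rsf=\Nsf-\Nsf/(\Nsf-1)$, as required. If at most $\Nsf-2$ files are requested, the server can simply send them.

Suppose that $d_k=k$ for all $k$. For $\tv\in\FF_\qsf^\Nsf$, let $E_k(\tv)$ be the matrix whose $k$-th row equals $\tv$ off the diagonal and whose other entries are zero. For $n\neq k$, it lies in $\Pc_n$ and $\sigma_n(E_k(\tv))=t_n$. The elements of $\Uc$ are obtained by choosing vectors $\tv^{(1)},\ldots,\tv^{(\Nsf)}$ with sum zero, setting $P_{n,k}=E_k(\tv^{(n)})$ for $k\neq n$, and choosing any $P_{n,n}\in\Pc_n$ with $\sigma_n(P_{n,n})=t^{(n)}_n$. As $\Nsf\geq3$, file $n$ determines $\tv^{(n)}$, so $\Uc$ has the stated dimension. On $\Uc$ we have $Z_k=P_{k,k}-E_k(\tv^{(k)})$. The two terms occupy different rows. If $Z_k=0$, both vanish, so $\tv^{(k)}=0$ and file $k$ is zero.

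Suppose finally that exactly one file, say file $\Nsf$, is not requested. Let $\psi$ map a matrix to its last row and its last column sum. The kernel of $\psi$ is $\Pc_\Nsf^0$, and its image has dimension $\Nsf$. For $n<\Nsf$, $\psi$ maps $\Pc_n^0$ onto this image: choose the last row freely, and then use the entries $(s,\Nsf)$ and $(s,n)$ of some row $s\notin\{n,\Nsf\}$ to set $\sigma_\Nsf$ and to make $\sigma_n=0$. So $\Pc_n^0$ has an $\Nsf$-dimensional subspace $\Vc_n$ on which $\psi$ is injective. The elements of $\Uc$ are obtained by letting file $\Nsf$ be arbitrary with $\gamma_\Nsf=0$ and, for each $n<\Nsf$, choosing $V_n\in\Vc_n$ and setting $P_{n,k}=V_n$ if $d_k=n$ and $P_{n,k}=0$ otherwise. The dimension is again as stated. On $\Uc$ we have $\psi(Z_k)=\psi(V_{d_k})$, so $Z_k=0$ implies $F_{d_k}=0$.

\end{document}
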